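# Variation with respect to half-spaces and ranks of communication matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every real-valued function $f$ of $d\ge2$ Boolean variables has variation with respect to half-spaces at most $3d\,2^{27d^{2/3}\kappa^{1/3}}\|f\|_\infty$. Here $\kappa$ is the logarithm of the rank of the communication matrix of $f$, averaged over balanced partitions of the variables. Thus a bounded function can have exponential variation only if one of its communication matrices has exponential rank. As a consequence, we characterize the bounded functions that can be uniformly approximated by one-hidden-layer networks with $2^{o(d)}$ units, integer input weights of magnitude $2^{o(d)}$, and unrestricted output weights. They are exactly those that can be uniformly approximated by functions with $\kappa=o(d)$. We also show that rank cannot be replaced by discrepancy, and that no bound polynomial in the rank and in $d$ is possible.

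**Keywords.** Real-valued Boolean function, perceptron network, variation with respect to half-spaces, communication matrix, uniform approximation, projective tensor norm.

## 1 Introduction

By the results of Jones (1992) and Barron (1992, 1993), a function with small variation with respect to half-spaces can be approximated by a small one-hidden-layer perceptron network. To use this, one needs to recognize small variation without already knowing a network.

Kůrková, Savický and Hlaváčková (1998) studied this problem for real-valued functions of $d$ Boolean variables. They obtained good upper bounds for short combinations of parities, for small decision trees and for symmetric functions. They also showed, using an argument of Hajnal et al. (1993), that a Hadamard communication matrix forces exponential variation. Related lower bounds based on a partition of the variables into two sets were given by Goldmann et al. (1992) and Nisan (1993).

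One parameter separates these examples. Under every partition, the communication matrix has rank at most $k$ for a combination of $k$ parities, at most $s$ for a tree with $s$ leaves, and at most $d+1$ for a symmetric function. A Hadamard matrix has full rank. This suggests a converse question: *must a bounded function with exponential variation have a communication matrix of exponential rank?*

We answer this question affirmatively. If the mean binary logarithm of the rank over balanced partitions is $\kappa$, then the variation is at most
$$3d\,2^{27d^{2/3}\kappa^{1/3}}\|f\|_\infty .$$
For polynomial rank the exponent is $O(d^{2/3}\log^{1/3}d)$, whereas the general bound from the Fourier basis has exponent about $d/2$. Since we bound the variation of $f$ itself, we get approximation at every input, and hence under every input distribution.

For a single partition, it is known that a bounded matrix of small rank has a small factorization norm (Linial et al., 2007). Repeating this factorization down to single variables gives no saving, because every split costs a power of the rank. Passages from two-party structure to simple representations are known for special classes, with bounds much better than ours. These include Boolean functions of $x\oplus y$ with short protocols (Hatami et al., 2018) and Boolean functions with few monomials (Knop et al., 2021).

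For general functions, the closest work is the inverse theory of the swap norm of Bhangale et al. (2024), which is related to the product test of Harrow and Montanaro (2013); see also Beckey et al. (2026). In that theory, large singular values under random partitions yield correlation with structured functions under a product distribution. Such conclusions do not control a function on sets of exponentially small measure, and so they do not bound its variation. We know of no earlier subexponential bound on variation that assumes only small ranks of communication matrices.

Our proof changes the maximum norm into a variation norm one variable at a time. A small random set of variables is set aside and contracted with Gaussian vectors. We show that after this contraction a typical remaining variable nearly splits off as a factor, so that changing its role costs little. This use of a small random set is inspired by the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012). The gradual change of a mean logarithm follows the pattern of the interpolation method of Guerra and Toninelli (2002).

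Section 2 contains the estimate for variation with respect to product functions (subsection 2.1) and the norms used to derive it (subsection 2.2). Section 3 gives the consequences for perceptron networks (subsection 3.1) and two examples limiting possible improvements (subsection 3.2). Section 4 is a discussion, and the proofs are collected in section 5.

## 2 Variation with respect to product functions

Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$, and $\log$ is the binary logarithm. Functions in this section are complex-valued, and $\|f\|_\infty=\max_x|f(x)|$.

For $J\subseteq[d]$, a *product function* on $\{0,1\}^J$ is a function $\prod_{i\in J}\phi_i(x_i)$ with $\|\phi_i\|_\infty\le1$ for all $i$. Variation with respect to these functions is the projective tensor norm
$$\|g\|_\pi=\min\Big\{\sum_j|c_j| :\ g=\sum_jc_jP_j,\ c_j\in\mathbb C,\ P_j\text{ product functions}\Big\}.$$
For $J=\emptyset$ it is the absolute value. Clearly $\|g\|_\infty\le\|g\|_\pi\le\sum_x|g(x)|$. Fixing a variable does not increase $\|g\|_\pi$. Multiplying $g$ by a function $\phi$ of one new variable multiplies $\|g\|_\pi$ by at most $\|\phi\|_\infty$.

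### 2.1 An upper bound in terms of ranks

Let $f:\{0,1\}^d\to\mathbb C$ and $S\subseteq[d]$. The *communication matrix* $M_{f,S}$ has rows indexed by $x_S$, columns indexed by $x_{[d]\setminus S}$, and entries $f(x)$. Denote its rank by $r_f(S)$. The *mean logarithmic rank* of $f\neq0$ is
$$\kappa(f)=\mathbb E\,\log r_f(S),$$
where $S$ is uniform among the sets of size $\lfloor d/2\rfloor$. We put $\kappa(0)=0$.

Balanced partitions control the unbalanced ones. The first inequality below is due to Cadney et al. (2014); we include its short proof.

**Lemma 2.1** *For all $S,S'\subseteq[d]$ we have $r_f(S\cap S')\le r_f(S)\,r_f(S')$. Consequently, if $f\ne0$ and $J$ is a uniformly random set of a given size $j\le\lfloor d/2\rfloor$, then $\mathbb E\log r_f(J)\le2\kappa(f)$.*

Our main estimate is the following.

**Theorem 2.2** *For every nonzero $f:\{0,1\}^d\to\mathbb C$ and every integer $m$ with $1\le m\le\lfloor d/2\rfloor$,*
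$$\log\frac{\|f\|_\pi}{\|f\|_\infty}\le\frac94(m-1)+36\,d\sqrt{\frac{\kappa(f)}{m}} .$$
*In particular,*
$$\|f\|_\pi\le2^{27d^{2/3}\kappa(f)^{1/3}}\|f\|_\infty .$$

### 2.2 Intermediate norms

Let $N$ be a norm on a finite-dimensional complex space $\mathcal X$, and let $u,v\in\mathcal X$. Call a positive semidefinite $2\times2$ matrix $G$ *admissible* for $(u,v)$ if
$$N(\zeta_0u+\zeta_1v)^2\le\zeta^*G\zeta\qquad\text{for all }\zeta=(\zeta_0,\zeta_1)\in\mathbb C^2 .$$
Define
$$N^+(u,v)=\min\{\sqrt{\operatorname{tr}G}:\ G\text{ admissible for }(u,v)\}.$$
This is the 2-summing norm of Pietsch (1967) for the operator $\zeta\mapsto\zeta_0u+\zeta_1v$. We use only the definition just given.

Let $p(u,v)=\max\{N(u),N(v)\}$. Let $q(u,v)$ be the distance of the shorter vector from the line spanned by the longer one. Thus $q(u,v)=\min_{w\in\mathbb C}N(v-wu)$ if $N(u)\ge N(v)$, and $u,v$ are interchanged otherwise. Always $0\le q\le p$.

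A *standard complex Gaussian* $z$ is normalized by $\mathbb E|z|^2=1$, so that $\mathbb E|z|^4=2$.

**Lemma 2.3**

*(a) $N^+$ is a norm on $\mathcal X^2$, and $\sqrt{N(u)^2+N(v)^2}\le N^+(u,v)\le N(u)+N(v)$.*

*(b) If $L:(\mathcal X,N)\to(\mathcal X_1,N_1)$ is a linear contraction, then $N_1^+(Lu,Lv)\le N^+(u,v)$.*

*(c) If $N$ is induced by an inner product, then $N^+(u,v)^2=N(u)^2+N(v)^2$.*

*(d) If $\zeta_0,\zeta_1$ are independent standard complex Gaussians, then*
$$\tfrac12\,\mathbb E\,N(\zeta_0u+\zeta_1v)^4\le N^+(u,v)^4-p(u,v)^2q(u,v)^2 .$$

An *arrangement* of a set of variables is a partition of it into four possibly empty sets $A,Y,B,Z$, together with a linear order on $B$. We write $A+i$ for $A\cup\{i\}$, and similarly for the other sets. In $B+i$, the element $i$ comes last.

We build a norm in three steps. For a function $g$ of the variables in $A\cup Y$, put
$$N_{A,Y,\emptyset}(g)=\max_{x_Y}\|g(\cdot,x_Y)\|_\pi .$$
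Next add the variables of $B$ in their order, by the rule
$$N_{A,Y,B+i}(g)=N_{A,Y,B}^+\big(g|_{x_i=0},\,g|_{x_i=1}\big).$$
Finally, let $z_i(0),z_i(1)$, $i\in Z$, be independent standard complex Gaussians, and put
$$f_z=\sum_{x_Z}f(\cdot,x_Z)\prod_{i\in Z}z_i(x_i),\qquad
\|f\|_{A,Y,B,Z}=\Big(2^{-|Z|}\,\mathbb E_z\,N_{A,Y,B}(f_z)^4\Big)^{1/4}.$$

For $A=[d]$ this norm is $\|f\|_\pi$, and for $Y=[d]$ it is $\|f\|_\infty$. The next lemma gives the price of setting aside the variables in $B\cup Z$.

**Lemma 2.4** *Let $(A,Y,B,Z)$ be an arrangement of $[d]$, and let $R=B\cup Z$. If $A=\emptyset$, then $\|f\|_{A,Y,B,Z}\le2^{|R|}\|f\|_\infty$. If $Y=\emptyset$, then $\|f\|_\pi\le2^{5|R|/4}\|f\|_{A,Y,B,Z}$.*

Ranks enter through the following lemma. It bounds the total effect of moving all variables of $R$ from $Z$ to $B$, without any factor exponential in $|R|$.

**Lemma 2.5** *Let $f\ne0$, and let $A,Y,R$ be a partition of $[d]$, with any order on $R$. Then*
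$$\ln\frac{\|f\|_{A,Y,R,\emptyset}}{\|f\|_{A,Y,\emptyset,R}}\le\frac12\ln r_f(R)+\frac14\cdot2^{-|R|}\sum_{S\subseteq R}\ln r_f(S).$$

The last lemma links the two kinds of moves. If moving a variable from $Z$ to $B$ has little effect, then moving it from $Y$ to $A$ can increase the norm only a little.

**Lemma 2.6** *Let $f\neq0$ and $i\in[d]$. For every arrangement $(A,Y,B,Z)$ of $[d]\setminus\{i\}$ there is a number $\tau\in[0,1]$ such that*
$$\ln\frac{\|f\|_{A+i,Y,B,Z}}{\|f\|_{A,Y+i,B,Z}}\le3\sqrt\tau
\qquad\text{and}\qquad
\ln\frac{\|f\|_{A,Y,B+i,Z}}{\|f\|_{A,Y,B,Z+i}}\ge\frac{\tau}{64}.$$

## 3 Approximation by perceptron networks

In this section $f$ is real-valued, and $f\cdot g=\sum_xf(x)g(x)$. Let $\mathcal H_d$ be the set of functions $\operatorname{sgn}(v\cdot x+b)$ on $\{0,1\}^d$, where $v\in\mathbb R^d$, $b\in\mathbb R$ and $\operatorname{sgn}(0)=1$. For a finite set $\mathcal G$ of functions, the *variation* $V(f,\mathcal G)$ is the least value of $\sum_j|c_j|$ over representations $f=\sum_jc_jg_j$ with $c_j\in\mathbb R$ and $g_j\in\mathcal G$.

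We use the standard sampling estimate (Bruck & Smolensky, 1992; Kůrková et al., 1998, Theorem 2.6). If the elements of $\mathcal G$ take values in $\{-1,1\}$ and $f\in\operatorname{span}\mathcal G$, then for every $n$ some linear combination $f_n$ of $n$ elements of $\mathcal G$ satisfies
$$\|f-f_n\|_\infty\le V(f,\mathcal G)\sqrt{2(d+1)/n}. \tag{1}$$

### 3.1 Upper bounds and a characterization

The following comparison combines Barron's (1993) representation of cosines by step functions with the classical bound on integer weights of a perceptron.

**Proposition 3.1** *There is an absolute constant $c$ such that for every $f:\{0,1\}^d\to\mathbb R$,*
$$V(f,\mathcal H_d)\le3d\,\|f\|_\pi\qquad\text{and}\qquad\|f\|_\pi\le c\,(d\log d)\,V(f,\mathcal H_d).$$

Together with Theorem 2.2 and (1), it immediately gives our main result.

**Theorem 3.2** *For every $f:\{0,1\}^d\to\mathbb R$,*
$$V(f,\mathcal H_d)\le3d\,2^{27d^{2/3}\kappa(f)^{1/3}}\|f\|_\infty .$$
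*Hence for every $n$ there is a linear combination $f_n$ of $n$ signum perceptrons with*
$$\|f-f_n\|_\infty\le3d\sqrt{\frac{2(d+1)}n}\;2^{27d^{2/3}\kappa(f)^{1/3}}\|f\|_\infty .$$

In particular, suppose that $\|f\|_\infty\le1$ and $V(f,\mathcal H_d)\ge3d\,2^{\gamma d}$ with $\gamma>0$. Then $\kappa(f)\ge(\gamma/27)^3d$. So the geometric mean of the ranks over balanced partitions is exponential.

The hypothesis can be checked without constructing a network. A deterministic communication protocol with $t$ bits gives a matrix of rank at most $2^t$. Hence a function with values $\pm1$ that has $o(d)$-bit protocols for all balanced partitions is the sign of a combination of $2^{o(d)}$ perceptrons. Similarly, suppose that for every order of the variables, $f$ is computed by a linear recurrence with an $r$-dimensional state, in which each step multiplies the state by a matrix depending on the position and on the variable read, and the output is linear in the final state. Then $\kappa(f)\le\log r$, whatever the magnitudes of the matrix entries.

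The theorem also gives a converse to the Jones–Barron estimate for networks with integer input weights.

**Corollary 3.3** *Let $f(x)=\sum_{j=1}^nc_j\psi_j(v_j\cdot x+b_j)$, where $c_j,b_j\in\mathbb R$ and $\psi_j:\mathbb R\to\mathbb R$ are arbitrary, and the entries of the $v_j$ are integers of magnitude at most $W$. Then*
$$V(f,\mathcal H_d)\le3d\,2^{27d^{2/3}\log^{1/3}(n(dW+1))}\|f\|_\infty .$$

The output weights do not appear in this bound. The network may therefore obtain its bounded values through arbitrarily large cancellations.

These implications close into a characterization.

**Theorem 3.4** *Let $f_d:\{0,1\}^d\to[-1,1]$, $d\ge2$. Consider the assertion that for every $\varepsilon>0$ there are real-valued functions $g_d$ with $\|f_d-g_d\|_\infty\le\varepsilon$ and with a prescribed property. The four assertions obtained from the following properties are equivalent.*

*(i) $V(g_d,\mathcal H_d)\le2^{o(d)}$.*

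*(ii) $g_d$ is a linear combination of $2^{o(d)}$ signum perceptrons with integer input weights of magnitude at most $2^{o(d)}$.*

*(iii) $g_d$ is a linear combination of $2^{o(d)}$ units $\psi(v\cdot x+b)$ with arbitrary activation functions and integer input weights of magnitude at most $2^{o(d)}$.*

*(iv) $\kappa(g_d)=o(d)$.*

*The output weights in (ii) and (iii) are unrestricted.*

### 3.2 Limits of the estimates

Lower bounds based on Lindsey's lemma, and more generally on discrepancy, exhibit a function $h$ that correlates with $f$ but has small sums over all submatrices of some $M_{h,S}$. No such $h$ exists when $M_{f,S}$ is a convex combination of rank-one sign matrices. In that case $|f\cdot h|$ is at most four times the largest absolute submatrix sum of $M_{h,S}$.

The next example shows that discrepancy, unlike rank, can miss exponential variation under every partition. It adapts an idea of Draisma et al. (2011) on partition arguments for three players, using intersecting codes (Cohen & Lempel, 1985).

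**Proposition 3.5** *For every $d\ge10$ there is $f:\{0,1\}^d\to\{-1,0,1\}$ with the following properties.*

*(a) For every $S\subseteq[d]$, the matrix $M_{f,S}$ is a convex combination of rank-one matrices with entries $\pm1$.*

*(b) Every real-valued $g$ with $\|f-g\|_\infty\le1/2$ satisfies $V(g,\mathcal H_d)\ge2^{d/10}/(6d)$.*

By (1), each of these matrices is entrywise within $\varepsilon$ of a matrix of rank $O(d/\varepsilon^2)$. Thus it is essential in Theorem 3.4(iv) that the approximating function does not depend on the partition.

The second example excludes a polynomial version of Theorem 3.2.

**Proposition 3.6** *Let $d=k^2$, and regard $x\in\{0,1\}^d$ as a $k\times k$ matrix. Let $f(x)=\det x$ if $x$ is a permutation matrix, and $f(x)=0$ otherwise. Then $r_f(S)\le4^k$ for every $S$, while*
$$V(f,\mathcal H_d)\ge2^{(1/2-o(1))k\log k}.$$

## 4 Discussion

We have shown that exponential variation of a bounded function is always accompanied by exponential rank. For uniform approximation, this makes three notions of subexponential complexity coincide: variation, the size of a network with subexponential integer input weights, and the rank under a random balanced partition. The results are asymptotic, and the constant $27$ has not been optimized.

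We have not determined the correct bound for polynomial rank. Writing $r$ for the largest rank, Proposition 3.6 shows that the variation can be as large as $r^{\Omega(\log\log r)}$. Theorem 3.2 allows $2^{O(d^{2/3}\log^{1/3}r)}$. We do not know whether a bound quasi-polynomial in $r$ and $d$ holds.

The restriction on input weights in Corollary 3.3 and Theorem 3.4 is needed for our proof, since one perceptron with exponentially large weights can have exponential rank. Our results therefore do not address the question of Kůrková et al. (1998) about inner product mod 2 with unrestricted weights. For recent exponential lower bounds on its exact representation, conditional on a theorem about the asymptotic spectrum of tensors, see Tomar (2026).

## 5 Proofs

**Proof of Lemma 2.1.**

Let $J=S\cap S'$. Choose $r_f(S)$ assignments $\xi$ to the variables outside $S$ whose columns span the column space of $M_{f,S}$. For each of them, regard $f(\cdot,\xi)$ as a matrix with rows $x_J$ and columns $x_{S\setminus J}$.

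Since $J\subseteq S'$ and $S\setminus J$ is disjoint from $S'$, this is a submatrix of $M_{f,S'}$. So it has rank at most $r_f(S')$. Every column of $M_{f,J}$ is a linear combination of columns of these $r_f(S)$ matrices, which proves the inequality.

For the second assertion, fix two sets of size $\lfloor d/2\rfloor$ with intersection of size $j$. Apply a uniformly random permutation of $[d]$ to both, and take logarithms and expectations. □

**Proof of Lemma 2.3.**

The admissible matrices form a nonempty closed set. Those of bounded trace form a compact set, so the minimum is attained.

(a) Homogeneity is clear. If $G$ and $G'$ are admissible for two pairs and $0<\lambda<1$, then $G/\lambda+G'/(1-\lambda)$ is admissible for their sum. The infimum of its trace over $\lambda$ is $(\sqrt{\operatorname{tr}G}+\sqrt{\operatorname{tr}G'})^2$. This gives the triangle inequality.

Every admissible $G$ has $G_{00}\ge N(u)^2$ and $G_{11}\ge N(v)^2$, which gives the lower bound. Diagonal matrices show that $N^+(u,0)=N(u)$ and $N^+(0,v)=N(v)$. The upper bound follows by the triangle inequality.

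(b) Every matrix admissible for $(u,v)$ is admissible for $(Lu,Lv)$.

(c) Here $N(\zeta_0u+\zeta_1v)^2$ is itself a Hermitian form with trace $N(u)^2+N(v)^2$. Combine this with (a).

(d) Let $G$ attain the minimum, and let $\lambda_1,\lambda_2$ be its eigenvalues. By unitary invariance, $\zeta^*G\zeta$ has the distribution of $\lambda_1|\zeta_0|^2+\lambda_2|\zeta_1|^2$. Hence
$$\tfrac12\,\mathbb E\,N(\zeta_0u+\zeta_1v)^4\le\lambda_1^2+\lambda_1\lambda_2+\lambda_2^2=(\operatorname{tr}G)^2-\det G .$$
It remains to show that $\det G\ge p^2q^2$. We may assume $p=N(u)>0$. The minimum of $\zeta^*G\zeta$ over vectors $\zeta=(-w,1)$ equals $\det G/G_{00}$, and by admissibility it is at least $q^2$. Since $G_{00}\ge p^2$, the claim follows. □

**Proof of Lemma 2.4.**

Put $\mu=\max_{x_R}N_{A,Y,\emptyset}(f(\cdot,x_R))$. Repeated use of Lemma 2.3(a) gives
$$\max_{x_B}N_{A,Y,\emptyset}(g(\cdot,x_B))\le N_{A,Y,B}(g)\le\sum_{x_B}N_{A,Y,\emptyset}(g(\cdot,x_B)).$$
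Since $\mathbb E\prod_{i\in Z}|z_i(x_i)|^4=2^{|Z|}$, Minkowski's inequality yields $\|f\|_{A,Y,B,Z}\le2^{|R|}\mu$. If $A=\emptyset$, then $\mu=\|f\|_\infty$, which proves the first assertion.

Next, $f(\cdot,x_Z)=\mathbb E\big[f_z\prod_{i\in Z}\overline{z_i(x_i)}\big]$. By the Cauchy–Schwarz inequality,
$$N_{A,Y,B}(f(\cdot,x_Z))\le\big(\mathbb E\,N_{A,Y,B}(f_z)^2\big)^{1/2}\le2^{|Z|/4}\|f\|_{A,Y,B,Z}.$$
Hence $\mu\le2^{|R|/4}\|f\|_{A,Y,B,Z}$. In particular, all these norms are positive for $f\neq0$.

If $Y=\emptyset$, expanding $f$ according to the value of $x_R$ gives $\|f\|_\pi\le2^{|R|}\mu$. The second assertion follows. □

**Proof of Lemma 2.5.**

Write $N=N_{A,Y,\emptyset}$ and $F(x_R)=f(\cdot,x_R)$. The span $U$ of the functions $F(x_R)$ has dimension $r=r_f(R)$. By John's theorem for complex normed spaces (see Tomczak-Jaegermann, 1989), there is a norm $H$ on $U$, induced by an inner product, such that
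$$N\le H\le\sqrt r\,N\quad\text{on }U .$$
Put $\sigma^2=\sum_{x_R}H(F(x_R))^2$. The value $N^+(u,v)$ depends only on the norm on the span of $u$ and $v$. We can therefore apply Lemma 2.3(b) and (c) repeatedly to $U$-valued functions, obtaining
$$\|f\|_{A,Y,R,\emptyset}\le\sigma . \tag{2}$$

For $S\subseteq R$, define a matrix indexed by $a,a'\in\{0,1\}^S$ by
$$\rho_S(a,a')=\sum_{t\in\{0,1\}^{R\setminus S}}\langle F(a,t),F(a',t)\rangle_H .$$
This is the Gram matrix of the rows of $M_{f,S}$ with respect to an inner product on their span. So it is positive semidefinite, with rank $r_f(S)$ and trace $\sigma^2$. Consequently $\operatorname{tr}\rho_S^2\ge\sigma^4/r_f(S)$.

For each $i\in R$ and $s,s',t,t'\in\{0,1\}$, the Gaussian fourth moments are
$$\mathbb E\,z_i(s)\overline{z_i(t)}\,z_i(s')\overline{z_i(t')}=\delta_{st}\delta_{s't'}+\delta_{st'}\delta_{s't}.$$
Expand $H(f_z)^4$, with $Z=R$, and apply this identity to every $i$. Choosing the second term exactly for $i\in S$ contributes
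$$\sum_{a,a'}\rho_S(a,a')\rho_S(a',a)=\operatorname{tr}\rho_S^2 .$$
Thus $\mathbb E\,H(f_z)^4=\sum_{S\subseteq R}\operatorname{tr}\rho_S^2$. This is a Gaussian form of the formula for the acceptance probability of the product test (Harrow & Montanaro, 2013). It follows that
$$\|f\|_{A,Y,\emptyset,R}^4\ge r^{-2}\,2^{-|R|}\,\mathbb E\,H(f_z)^4\ge\frac{\sigma^4}{r^2}\,2^{-|R|}\sum_{S\subseteq R}\frac1{r_f(S)} .$$
Take logarithms, use concavity of the logarithm, and compare with (2). □

**Proof of Lemma 2.6.**

Write $N=N_{A,Y,B}$. For $t\in\{0,1\}$, $\phi:\{0,1\}\to\mathbb C$, and functions $g,h$ of the appropriate variables, we have
$$N(g|_{x_i=t})\le N_{A,Y+i,B}(g),\qquad N_{A+i,Y,B}\big(\phi(x_i)h\big)\le\|\phi\|_\infty N(h). \tag{3}$$
For $B=\emptyset$ these follow from the definitions. Both linear maps commute with fixing a variable of $B$. So the general case follows from Lemma 2.3(b) by induction on $|B|$.

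For each value $z$ of the Gaussian variables attached to $Z$, put
$$u=f_z|_{x_i=0},\qquad v=f_z|_{x_i=1},\qquad p=p(u,v),\qquad q=q(u,v).$$
Since $f\ne0$, we have $\mathbb E\,p^4>0$. Define
$$\tau=\frac{\mathbb E\,p^2q^2}{\mathbb E\,p^4}\in[0,1].$$

*First inequality.* By (3), $N_{A,Y+i,B}(f_z)\ge p$.

Suppose that $N(u)\ge N(v)$; the other case is symmetric. Choose $w$ with $N(v-wu)=q$. Then $|w|\,p\le p+q$. With $\phi(0)=1$ and $\phi(1)=w$, we have
$$f_z=\phi(x_i)\,u+x_i\,(v-wu).$$
So (3) gives
$$N_{A+i,Y,B}(f_z)\le\max\{1,|w|\}\,p+q\le p+2q .$$
Since $q\le p$, we have $(p+2q)^4\le p^4+8p^3q+72p^2q^2$. By the Cauchy–Schwarz inequality, $\mathbb E\,p^3q\le\sqrt\tau\;\mathbb E\,p^4$. Therefore
$$\frac{\|f\|^4_{A+i,Y,B,Z}}{\|f\|^4_{A,Y+i,B,Z}}\le1+8\sqrt\tau+72\tau\le e^{12\sqrt\tau}.$$

*Second inequality.* By definition,
$$\|f\|^4_{A,Y,B+i,Z}=2^{-|Z|}\,\mathbb E\,N^+(u,v)^4 .$$
Applying Lemma 2.3(d) for each fixed $z$ gives
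$$\|f\|^4_{A,Y,B,Z+i}\le2^{-|Z|}\big(\mathbb E\,N^+(u,v)^4-\mathbb E\,p^2q^2\big).$$
By Lemma 2.3(a), $N^+(u,v)\le2p$. Hence
$$\frac{\|f\|^4_{A,Y,B,Z+i}}{\|f\|^4_{A,Y,B+i,Z}}\le1-\frac\tau{16}\le e^{-\tau/16}.$$
Taking logarithms and dividing by $4$ proves both assertions. □

**Proof of Theorem 2.2.**

Write $\kappa=\kappa(f)$ and $\ell=d-m$. For nonnegative integers $a,y,b,c$ with sum $d$, put
$$\Phi(a,y,b,c)=\mathbb E\,\ln\|f\|_{A,Y,B,Z}.$$
The expectation is over uniformly random arrangements of $[d]$ whose four sets have sizes $a,y,b,c$.

For $0\le a\le\ell$ and $0\le b\le m-1$, choose $i\in[d]$ uniformly. Then choose a uniform arrangement of the other variables with sizes $a,\ \ell-a,\ b,\ m-1-b$. Let $T_{a,b}$ be the expectation of the number $\tau$ from Lemma 2.6.

Adding $i$ to any one of the four sets produces a uniform arrangement of $[d]$ with the corresponding sizes. So Lemma 2.6 and concavity of the square root give
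$$\Phi(a+1,\ell-a,b,m-1-b)-\Phi(a,\ell-a+1,b,m-1-b)\le3\sqrt{T_{a,b}}, \tag{4}$$
$$\Phi(a,\ell-a,b+1,m-1-b)-\Phi(a,\ell-a,b,m-b)\ge T_{a,b}/64 . \tag{5}$$

Fix $a$ and sum (5) over $b$. The left side telescopes to
$$\Phi(a,\ell-a,m,0)-\Phi(a,\ell-a,0,m).$$
We bound this by Lemma 2.5. The set $R$ there is uniform of size $m$. A uniformly random subset $S$ of $R$, conditioned on its size, is uniform among the subsets of $[d]$ of that size. Since $m\le\lfloor d/2\rfloor$, Lemma 2.1 applies to both sets, and the difference is at most $(\frac12+\frac14)\,2\kappa\ln2$. Thus
$$\sum_{b=0}^{m-1}T_{a,b}\le96\,\kappa\ln2\qquad\text{for every }a. \tag{6}$$

Now fix $b$ and sum (4) over $a$. The left side telescopes to
$$\Phi(\ell+1,0,b,m-1-b)-\Phi(0,\ell+1,b,m-1-b).$$
By Lemma 2.4, with $|R|=m-1$, we obtain
$$\ln\frac{\|f\|_\pi}{\|f\|_\infty}\le\frac94(m-1)\ln2+3\sum_{a=0}^{\ell}\sqrt{T_{a,b}} .$$
Average this over the $m$ values of $b$. By (6), concavity of the square root and $\ell+1\le d$,
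$$\ln\frac{\|f\|_\pi}{\|f\|_\infty}\le\frac94(m-1)\ln2+3d\sqrt{\frac{96\,\kappa\ln2}{m}} .$$
Since $3\sqrt{96/\ln2}<36$, the first assertion follows.

For the second assertion, if $\kappa=0$ take $m=1$. Otherwise put $L=d^{2/3}\kappa^{1/3}$ and $m=\lceil4L\rceil$. If $m\le\lfloor d/2\rfloor$, the first assertion gives the bound $9L+18L=27L$. If not, then $4L>\lfloor d/2\rfloor\ge d/3$. In that case $27L>d$, and the trivial inequality $\|f\|_\pi\le2^d\|f\|_\infty$ suffices. □

**Proof of Proposition 3.1.**

Every point of the unit disc is the midpoint of two points of the unit circle. So every product function is a convex combination of functions $\exp(\mathrm i(\theta\cdot x+b))$ with $\theta\in[-\pi,\pi]^d$. Taking real parts, we get
$$f(x)=\sum_jc_j\cos(\theta_j\cdot x+b_j),\qquad c_j\ge0,\quad\sum_jc_j=\|f\|_\pi . \tag{7}$$
Let $t_0<\dots<t_s$ be the values of $\theta\cdot x+b$ on the cube, so that $t_s-t_0\le\pi d$. At each of these values $t$,
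$$\cos t=\frac{\cos t_0+\cos t_s}2+\sum_{l=1}^s\frac{\cos t_l-\cos t_{l-1}}2\operatorname{sgn}(t-t_l). \tag{8}$$
The constant $1$ belongs to $\mathcal H_d$. The absolute values of the coefficients in (8) sum to at most $1+\pi d/2\le3d$. This proves the first inequality.

Every $g\in\mathcal H_d$ can be written as $\operatorname{sgn}(v\cdot x+b)$ with integer $v,b$ such that $|v\cdot x+b|<K$ on the cube, where $K$ is an integer and $\log K=O(d\log d)$ (Muroga, 1971). Regard $\operatorname{sgn}$ on $\{-K,\dots,K-1\}$ as a function on the cyclic group of order $2K$. Its mean is zero. Summing a geometric series shows that its $j$-th Fourier coefficient has modulus at most $1/|j|$ for $1\le|j|\le K$.

Substituting $v\cdot x+b$ turns every character into a product function. Hence $\|g\|_\pi\le2(1+\ln K)$, and the second inequality follows. □

**Proof of Corollary 3.3.**

For every $S$, a row of the communication matrix of $\psi(v\cdot x+b)$ depends only on $\sum_{i\in S}v_ix_i$. This sum takes at most $dW+1$ values. Hence $r_f(S)\le n(dW+1)$, and Theorem 3.2 applies. □

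**Proof of Theorem 3.4.**

Property (ii) implies (iii). Property (iii) implies (iv) by the preceding proof. Property (iv) implies (i) by Theorem 3.2, because $\|g_d\|_\infty\le1+\varepsilon$.

Suppose that the assertion holds with (i), and choose $g_d$ for the accuracy $\varepsilon/3$. By Proposition 3.1, $\|g_d\|_\pi\le K$ for some $K$ with $1\le K\le2^{o(d)}$.

Write $g_d$ in the form (7). Round every coordinate of every $\theta_j$ towards zero to a multiple of $\eta=\varepsilon/(3dK)$. This changes $g_d$ by at most $\varepsilon/3$ at each point.

Let $\mathcal G$ be the set of signum perceptrons with integer input weights of magnitude at most $\pi/\eta$. By (8), the rounded function has $\mathcal G$-variation at most $3dK$. By (1), it is within $\varepsilon/3$ of a combination of $O(1+d^3K^2/\varepsilon^2)$ elements of $\mathcal G$. This proves the assertion with (ii). □

**Proof of Proposition 3.5.**

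Let $k=\lfloor d/5\rfloor\ge2$, and choose a uniformly random linear map $\mathbb F_2^k\to\mathbb F_2^d$. The images of two distinct nonzero vectors are independent and uniform, so their supports are disjoint with probability $(3/4)^d$. Since $4^k(3/4)^d<1$, there is a map for which no such pair has disjoint supports. This map is injective. Let $\Gamma$ be its image.

For every $S$, one of the projections $x\mapsto x_S$ and $x\mapsto x_{[d]\setminus S}$ is injective on $\Gamma$. Otherwise $\Gamma$ would contain two nonzero words with disjoint supports.

Let $f$ vanish outside $\Gamma$ and take independent uniform signs on $\Gamma$.

(a) Transposing if necessary, every row of $M=M_{f,S}$ has at most one nonzero entry. Give the columns independent uniform signs $t_\beta$. If row $\alpha$ has its nonzero entry in column $\beta$, put $s_\alpha=M(\alpha,\beta)t_\beta$. If the row is zero, let $s_\alpha$ be a new independent uniform sign. Then $M=\mathbb E\,st^{\mathsf T}$. This holds for every choice of the signs of $f$.

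(b) We have $|\mathcal H_d|\le2^{d^2}$ (Muroga, 1971). For each $h\in\mathcal H_d$, Hoeffding's inequality gives
$$\Pr\big[\,|f\cdot h|>2d\,2^{k/2}\big]\le2e^{-2d^2}.$$
So the signs can be chosen with $|f\cdot h|\le2d\,2^{k/2}$ for all $h\in\mathcal H_d$. If $\|f-g\|_\infty\le1/2$, then
$$2^{k-1}\le f\cdot g\le2d\,2^{k/2}\,V(g,\mathcal H_d).$$
Since $k\ge(d-4)/5$, this gives $V(g,\mathcal H_d)\ge2^{d/10}/(6d)$. □

**Proof of Proposition 3.6.**

Fix $S$. A row $x_S$ of $M_{f,S}$ can be nonzero only if the ones of $x_S$ form a bijection between a set $I$ of rows and a set $J$ of columns of the $k\times k$ array.

For given $I$ and $J$, an entry of such a row is nonzero exactly when the ones outside $S$ form a bijection between the complements of $I$ and $J$. It then equals the product of the signs of the two bijections and a sign depending only on $I,J$. So the rows belonging to one pair $(I,J)$ are proportional. There are at most $4^k$ pairs, which proves the bound on the rank.

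Let $P(x)=\prod_{i,j}\phi_{ij}(x_{ij})$, where all factors have modulus one. Then
$$\Big|\sum_xf(x)P(x)\Big|=\Big|\det\big(\phi_{ij}(1)/\phi_{ij}(0)\big)_{i,j}\Big|\le k^{k/2}$$
by Hadamard's determinant inequality. By convexity, the same bound holds for all product functions. Hence
$$k!=f\cdot f\le k^{k/2}\|f\|_\pi ,$$
and so $\|f\|_\pi\ge(\sqrt k/e)^k$. The second inequality of Proposition 3.1 completes the proof. □
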